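\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal volatility in McKean--Vlasov equations of Nemytskii type:
regularity, maximum principle and a sharp existence condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

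\begin{abstract}
We study McKean--Vlasov equations whose density solves
$\partial_t\rho=\Delta(u\beta(\rho))-\dv(D\rho)$, where the feedback $u$ is
any measurable function with $0<\gamma_1\le u\le\gamma_2$. The nonlinearity
$\beta$ is $C^2$ and non-degenerate, with mildly decaying $\beta''$. The drift
$D$ is smooth, bounded and independent of the density. The initial density is
square integrable and has a first moment. We find an explicit inequality
between $\beta$ and the $C^2$ control cost which is necessary and sufficient
for an optimal controller to exist for all data and all continuous additional
costs on the law. If this inequality is uniformly strict and the state costs
lie in $C_b^2\cap H^2$, then \emph{every} optimal controller is regular:
$\sqrt\rho$ and $\sqrt\rho\,u$ belong to $L^2(0,T;H^1)$. It is given by a
maximum principle, and the optimally controlled SDE has a strong solution,
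unique among solutions with square integrable density. The problem is in
general not convex. The proofs use an explicit entropy for its optimality
system.
\end{abstract}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{oc}
 \text{minimize }\ \E\Big[\int_0^T g(X(t))+h(u(t,X(t)))\,dt\Big]+\E g_0(X(T))
\end{equation}
subject to the McKean--Vlasov equation
\begin{equation}\label{sde}
 dX(t)=D(X(t))\,dt+
 \Big(\frac{2u(t,X(t))\,\beta(\rho(t,X(t)))}{\rho(t,X(t))}\Big)^{1/2}dW(t),
 \qquad X(0)=X_0,
\end{equation}
where $\rho(t,\cdot)$ is the density of $X(t)$. With $Q=(0,T)\times\R^d$ and
$0<\gamma_1<\gamma_2$, the controller ranges over
\[
 \cU=\{u\colon Q\to[\gamma_1,\gamma_2]\ \text{Borel measurable}\}.
\]

Coefficients which depend on the value of the density at the position of the
particle are said to be of Nemytskii type. They give particle descriptions of
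nonlinear diffusion, see \cite{BR,Grube}. Problem \eqref{oc} was posed by
Di Persio and Kuchling \cite{DK}. They establish the existence of a minimizer
for convex $h$ under the further constraint $\Delta u\le\gamma_3$, which serves
to bound $\rho$ in $L^2(0,T;H^1)$. They leave open how to represent the
controller by a maximum principle. Without their constraint a density can be
as rough as its controller. It is then unclear whether minimizers exist,
whether they have any regularity, and whether they can be implemented with a
given Brownian motion.

The usual methods do not answer these questions. Relaxed controls, as in
\cite{DPT}, rely on continuity of the coefficients with respect to the law,
which fails for \eqref{sde}. Existence and optimality conditions are known for
controllers acting on the drift of a Fokker--Planck equation \cite{Anita}.
Other results on existence \cite{AL,Daudin} and on Sobolev regularity
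\cite{GM} use joint convexity in the density and the flux. Here this fails
already for a quadratic $h$ with an interior minimum, unless $\beta$ is linear
(Remark \ref{rem:convex}). For non-convex functionals under parabolic
constraints, lower semicontinuity is governed by an anisotropic form of
quasiconvexity \cite{SX}, a nonlocal condition that is hard to check.
Moreover, the elliptic examples of \cite{MS} show that for quasiconvex
functionals the Euler--Lagrange equation alone need not give any regularity.

We show that the problem is governed by the pointwise condition
\begin{equation}\label{C}
 uh''(u)+\kappa(r)h'(u)\ge0\qquad\text{for all }r>0,\ u\in[\gamma_1,\gamma_2],
\end{equation}
where
\[
 \kappa(r)=2-\frac{2\beta(r)}{r\beta'(r)}-\frac{\beta(r)\beta''(r)}{\beta'(r)^2}.
\]
We work under Assumption \ref{ass} below. Suppose that \eqref{C} is uniformly
strict and that $g,g_0\in C_b^2\cap H^2$. Theorem \ref{thm:reg} then shows, in
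any dimension and for any time horizon, that every optimal controller satisfies
\[
 \int_Q\Big(\frac{|\nabla\rho|^2}{\rho}+\rho|\nabla u|^2\Big)\,dx\,dt<\infty .
\]
Thus optimality itself produces regularity of the kind imposed in \cite{DK}.
The same theorem gives the maximum principle and a strong solution of the
optimally controlled equation. Theorem \ref{thm:exist} shows that \eqref{C} is
the exact threshold for existence, once arbitrary continuous costs on the law
may be added to \eqref{oc}. Our drift is less general than that of \cite{DK}:
it is smooth and does not depend on the density. We also need more regularity
of $\beta$ and $h$, and we do not treat degenerate $\beta$.

The main ingredient is an explicit function of the density and of the Laplacian
of the adjoint state. Its integral is dissipated along the optimality system,
although this system is parabolic forwards in one variable and backwards in
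the other. The dissipation inequality has a two-point form, so it survives
when $\Delta$ is replaced by the generator of a jump process. We apply it to
almost minimizers of the resulting problems, and a penalization selects any
prescribed optimal controller in the limit. Estimates of a related kind are
obtained by flow interchange in \cite{MMS,LS}. The idea of seeking the gradient
of the entropy as a monotone planar vector field was suggested by the expansive
motions of \cite{CDR}. The proof of pathwise uniqueness adapts the maximal
function method of \cite{CDL,CJ}.

Section \ref{sec:state} treats the state system and its approximation.
Section \ref{sec:reg} proves regularity and the maximum principle, and
Section \ref{sec:exist} the existence criterion. The classical theorems that we
use are stated in the Appendix.

\subsubsection*{Notation}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of
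$L^2(\R^d)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. We set
$\|v\|_{-1}^2=(v,(1-\Delta)^{-1}v)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.
By $\cC$ we denote the space of continuous curves of probability measures on
$\R^d$, indexed by $[0,T]$. It carries the uniform distance built on the
bounded Lipschitz metric. Positive constants $c,C$ depend only on the data.
Constants $c_\eps,C_\eps$ may also depend on $\eps$ and on the penalization of
Section \ref{sec:reg}, but never on the controller.

\section{Stochastic Optimal Control: The state system}\label{sec:state}

\subsection{Setup}

\begin{Assumption}\label{ass}
\begin{enumerate}
\item $\beta\in C^2([0,\infty))$, $\beta(0)=0$,
 $0<\alpha_0\le\beta'\le\alpha_1$, and
 \[
  \sup_{r>0}r|\beta''(r)|+\int_0^\infty|\beta''(r)|\,dr<\infty .
 \]
\item $h\in C^2([\gamma_1,\gamma_2])$.
\item $D\in C_b^3(\R^d;\R^d)$ and $g,g_0\in C_b(\R^d)$. The law of $X_0$ has a
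 density $\rho_0\in L^2(\R^d)$ with finite first moment.
\end{enumerate}
\end{Assumption}

An example is $\beta(r)=\alpha_0r+\log(1+r)$. We extend $\beta$ linearly to
$r<0$. Adding a constant to $h$, we assume $\min h=0$. Put
\[
 a(r)=\frac{\beta(r)}r=\int_0^1\beta'(rs)\,ds .
\]
Then $\int_0^\infty|a'|\le\int_0^\infty|\beta''|$ and
$\kappa\beta'/\beta=2a'/a-\beta''/\beta'$. Hence
\begin{equation}\label{kappa}
 \sup|\kappa|<\infty,\qquad\kappa(0+)=0,\qquad
 \int_0^\infty|\kappa|\frac{\beta'}{\beta}\,dr<\infty .
\end{equation}
The uniformly strict form of \eqref{C} is that, for some $c_0>0$,
\begin{equation}\label{C+}
 uh''(u)+\kappa(r)h'(u)\ge c_0
 \qquad\text{for all }r>0,\ u\in[\gamma_1,\gamma_2].
\end{equation}
Letting $r\to0$, we see that \eqref{C+} implies $uh''(u)\ge c_0$.

By It\^o's formula, the density of a solution of \eqref{sde} satisfies
\begin{equation}\label{fpe}
 \partial_t\rho+\dv(D\rho)=\Delta(u\beta(\rho)),\qquad\rho(0)=\rho_0,
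\end{equation}
in the sense of distributions. We consider solutions $\rho=\rho^u\in L^2(Q)$,
and \eqref{oc} becomes
\begin{equation}\label{ocI}
 \text{minimize }\ I(u)=\int_Q(g+h(u))\rho^u\,dx\,dt
 +\int_{\R^d}g_0\,\rho^u(T,dx),\qquad u\in\cU .
\end{equation}

In the variables $r=\rho$ and $w=u\beta(\rho)$, equation \eqref{fpe} is linear
and the control cost is $L(r,w)=r\,h(w/\beta(r))$. With $u=w/\beta(r)$,
differentiation gives
\begin{equation}\label{L}
 L_r=h(u)-\frac{u\beta'}{a}h'(u),\qquad
 L_{rr}=\frac{r\beta'^2u}{\beta^2}\big(uh''(u)+\kappa h'(u)\big).
\end{equation}

\begin{Remark}\label{rem:convex}
By \eqref{L}, condition \eqref{C} says that $L$ is convex in $r$. Joint
convexity is much more restrictive, since
\[
 L_{rr}L_{ww}-L_{rw}^2=-\frac{r^2\beta''}{\beta^3}\,uh''h'-\big((1/a)'h'\big)^2 .
\]
Take $h(u)=(u-u_0)^2$ with $\gamma_1<u_0<\gamma_2$. Then $L$ is convex only if
$\beta$ is linear, whereas \eqref{C} reads $u+\kappa(r)(u-u_0)\ge0$.
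\end{Remark}

\subsection{Well-posedness and approximation of the state system \eqref{fpe}}

For $0\le\eps\le1$ set
\[
 R=(1-\eps\Delta)^{-1},\qquad\Delta_\eps=\Delta R .
\]
If $\eps>0$, then $\Delta_\eps=(R-1)/\eps$, and $R$ is the convolution with an
even probability density with exponential tails. Let $\cT$ be $D\cdot\nabla$ or
$\dv(D\,\cdot)$. Then $[\Delta_\eps,\cT]=R[\Delta,\cT]R$, and $[\Delta,\cT]$ is
of second order with bounded coefficients. Therefore
\begin{equation}\label{comm}
 \|[\Delta_\eps,\cT]v\|\le C(\|v\|+\|\Delta_\eps v\|),\qquad
 \|[R,\cT]v\|\le C(\eps\|v\|+\|Rv-v\|).
\end{equation}

Let $\omega(x)=\langle x\rangle^{-d-2}$. By truncating $\rho_0$, adding
$\eps\omega$ and normalizing, choose probability densities $\rho_0^\eps$ with
$c_\eps\omega\le\rho_0^\eps\le C_\eps\omega$. We take them bounded in $L^2$,
with bounded first moments, and converging to $\rho_0$ in $L^2$. For $\eps>0$
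consider
\begin{equation}\label{fpeeps}
 \partial_t\rho+\dv(D\rho)=\Delta_\eps(u\beta(\rho)),\qquad\rho(0)=\rho_0^\eps .
\end{equation}
Along the characteristics of $D$ this is an ordinary differential equation with
a Lipschitz right-hand side. Since $R$ preserves positivity and
$R\omega\le C\omega$, Picard iteration and Duhamel's formula give a unique
solution $\rho_\eps^u$, of mass one, with
\begin{equation}\label{twosided}
 c_\eps\omega\le\rho_\eps^u\le C_\eps\omega .
\end{equation}
The map $u\mapsto\rho_\eps^u/\omega$ is differentiable in the supremum norm.
Whenever $\eps>0$, products and compositions of solutions of transport
equations will be differentiated along the characteristics.

\begin{Lemma}\label{lem:stab}
Let $0\le\eps\le1$, let $m\colon Q\to[\gamma_1\alpha_0,\gamma_2\alpha_1]$ be
measurable, and let $\sigma\in L^2(Q)$ solve
$\partial_t\sigma+\dv(D\sigma)=\Delta_\eps(m\sigma+e_1)+e_2$. Then
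\[
 \|\sigma\|_Q\le C\big(\|\sigma(0)\|+\|e_1\|_Q+\|e_2\|_Q\big).
\]
\end{Lemma}

\begin{proof}
Put $E=\|\sigma\|_{-1}^2+\eps\|\sigma\|^2$ and test with
$y=(1-\Delta)^{-1}\sigma+\eps\sigma$. We have
$\Delta_\eps y=-\sigma+R(1-\Delta)^{-1}\sigma$. The drift contributes at most
$C\|\sigma\|\|\sigma\|_{-1}+C\eps\|\sigma\|^2$. Hence
\[
 \tfrac12E'+\gamma_1\alpha_0\|\sigma\|^2\le
 C\big(\|\sigma\|+\|e_1\|+\|e_2\|\big)\sqrt E+\|e_1\|\|\sigma\|+CE .
\]
The inequalities of Young and Gronwall give the claim.
\end{proof}

\begin{Proposition}\label{prop:state}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item For each $u\in\cU$, equation \eqref{fpe} has a unique solution
 $\rho^u\in L^2(Q)$. It belongs to $\cC$ and is the law of a weak solution of
 \eqref{sde}. It is positive a.e., and it determines $u$ a.e.
\item The family of all $\rho^u$ and $\rho_\eps^u$ is bounded in $L^2(Q)$, has
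 bounded first moments, and is relatively compact in $\cC$.
\item For fixed $u$, we have $\rho_\eps^u\to\rho^u$ in $L^2(Q)$, in $L^1(Q)$
 and in $\cC$ as $\eps\to0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
As in \cite{DK}, existence follows from Theorem \ref{thm:lions} in the triple
$L^2\subset H^{-1}\subset(L^2)^*$. The required monotonicity is the computation
of Lemma \ref{lem:stab} with $\eps=0$. That lemma also gives uniqueness and the
$L^2$ bounds.

We have $|\Delta_\eps\varphi|\le\|\Delta\varphi\|_\infty$. Testing
\eqref{fpeeps} with $\varphi=\langle x\rangle$ therefore bounds the first
moments, and testing with $\varphi\in C_b^2$ gives equicontinuity in time. So
the $\rho_\eps^u$ form a relatively compact subset of $\cC$.

The function $\sigma=\rho_\eps^u-R\rho^u$ satisfies the equation of
Lemma \ref{lem:stab} with
\[
 \sigma(0)=\rho_0^\eps-R\rho_0,\qquad
 e_1=u\big(\beta(R\rho^u)-\beta(\rho^u)\big),\qquad
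 e_2=[R,\dv(D\,\cdot)]\rho^u .
\]
All three tend to zero in $L^2$, by \eqref{comm}. Thus $\rho_\eps^u\to\rho^u$
in $L^2(Q)$. Together with the compactness and the moment bounds, this proves
(2) and (3).

The weak solution is provided by Theorem \ref{thm:sde}(1), and positivity
follows from Theorem \ref{thm:sde}(2) with $E=\{\rho^u=0\}$. Finally, if
$\rho^u=\rho^v$, then $(u-v)\beta(\rho^u)$ is square integrable and harmonic in
$x$. Hence $u=v$ a.e.
\end{proof}

\section{Regularity of optimal controllers and the maximum principle}\label{sec:reg}

In this section we assume \eqref{C+} and $g,g_0\in C_b^2\cap H^2$. For
$y\in\R$, let $U(y)$ be the unique minimizer of $v\mapsto h(v)-yv$ on
$[\gamma_1,\gamma_2]$. The function $U$ is Lipschitz continuous. We also set
\[
 \cF(u)=\int_Q\big(|\nabla\sqrt{\rho^u}|^2+|\nabla(\sqrt{\rho^u}\,u)|^2\big)\,dx\,dt .
\]

\begin{Theorem}\label{thm:reg}
Let Assumption \ref{ass} and \eqref{C+} hold, and let
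$g,g_0\in C_b^2(\R^d)\cap H^2(\R^d)$. Then \eqref{ocI} has a minimizer. Every
minimizer $u$, with state $\rho=\rho^u$, has the following properties.
\begin{enumerate}
\item $\cF(u)\le C$, where $C$ depends only on the data.
\item There is $p\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ such that, a.e. in $Q$,
\begin{gather}
 \partial_tp+u\beta'(\rho)\Delta p+D\cdot\nabla p+h(u)+g=0,\qquad
 p(T)=g_0,\label{adj}\\
 u=U\Big(-\frac{\beta(\rho)}{\rho}\,\Delta p\Big).\label{feedback}
\end{gather}
\item For any Brownian motion $W$ and any independent $X_0$ with density
 $\rho_0$, equation \eqref{sde} has a strong solution with density $\rho$. It
 is pathwise unique among the solutions whose density lies in $L^2(Q)$.
\end{enumerate}
\end{Theorem}

We deduce the theorem from a statement about penalized problems. For
$\rho^*\in\cC\cap L^2(Q)$ put
\[
 P(\rho)=\tfrac12\|(1-\Delta)^{-1}(\rho-\rho^*)\|_Q^2 .
\]
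On bounded subsets of $L^2(Q)$, the functional $P$ is continuous for
convergence in $\cC$. Indeed, in Plancherel's formula the low frequencies
converge by dominated convergence, and the high frequencies are uniformly
small.

\begin{Proposition}\label{prop:key}
For every $N\ge0$, the functional $J(u)=I(u)+NP(\rho^u)$ has a minimizer
$u\in\cU$ such that
\begin{equation}\label{keyest}
 \cF(u)\le C\big(1+N\sqrt{P(\rho^u)}\big),
\end{equation}
with $C$ independent of $N$ and $\rho^*$. This minimizer satisfies part (2) of
Theorem \ref{thm:reg}, with $g+N(1-\Delta)^{-2}(\rho^u-\rho^*)$ in place of $g$.
\end{Proposition}

\subsection{An entropy for the optimality system}

For $z=(r,q)\in(0,\infty)\times\R$ define
\begin{equation}\label{defs}
 u=U(a(r)q),\qquad w=u\beta(r),\qquad\mu=h(u)-u\beta'(r)q,
\end{equation}
and write
\[
 \Pi(z)=(w,\mu),\qquad V(z)=(\sqrt r,\sqrt r\,u).
\]
The Hamiltonian
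$\cH(z)=\max_{v\in[\gamma_1,\gamma_2]}\{qv\beta(r)-rh(v)\}$ is $C^1$, with
$\nabla\cH=(-\mu,w)$. To see the role of these quantities, let $D=0$, $g=0$ and
$q=-\Delta p$. Then \eqref{fpe}, \eqref{adj} and \eqref{feedback} become
$\partial_tz=\Delta\Pi(z)$ for $z=(\rho,q)$. We therefore look for a function
of $z$ whose gradient is a monotone function of $\Pi$.

\begin{Lemma}\label{lem:Pi}
The map $\Pi$ is a homeomorphism of $(0,\infty)\times\R$ onto itself, and its
inverse is locally Lipschitz. Moreover,
\begin{equation}\label{muq}
 |\mu|\le C|q|,\qquad-\mu q\ge cq^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Take any $u\in[\gamma_1,\gamma_2]$, and define $w$ and $\mu$ by the last two
formulas in \eqref{defs}. By \eqref{L},
\[
 \mu-L_r(r,w)=\frac{u\beta'}{a}\big(h'(u)-aq\big).
\]
Hence $u=U(aq)$ if and only if $r$ maximizes $\mu r-L(r,w)$ on the interval
$[\beta^{-1}(w/\gamma_2),\beta^{-1}(w/\gamma_1)]$. Note that the left endpoint
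corresponds to $u=\gamma_2$. By \eqref{C+} we have $L_{rr}\ge c/r$. So for every
$(w,\mu)$ the maximizer $r$ is unique, and it is locally Lipschitz in
$(w,\mu)$. The inverse of $\Pi$ is then given by $u=w/\beta(r)$ and
\begin{equation}\label{qinv}
 q=\frac{h(u)-\mu}{u\beta'(r)} .
\end{equation}

Let $u_0=U(0)$, so that $h(u_0)=0$. Since $\Pi(r,0)=(u_0\beta(r),0)$, the
half-line $\{q=0\}$ is mapped onto $\{\mu=0\}$. Also, $\mu\to\mp\infty$ as
$q\to\pm\infty$. By connectedness, $\mu$ and $q$ have opposite signs.

The definition of $U$ gives $0\le h(u)\le aq(u-u_0)$, and so $|\mu|\le C|q|$.
Conversely, let $r_0=\beta^{-1}(w/u_0)$ be the maximizer for $(w,0)$. Adding
the variational inequalities for $r$ and $r_0$, we obtain
\[
 |\mu|\ge|L_r(r,w)-L_r(r_0,w)|\ge c|\log(r/r_0)|\ge c|u-u_0| .
\]
Thus $h(u)\le C|\mu|$, and \eqref{qinv} yields $|q|\le C|\mu|$.
\end{proof}

Define $k_\pm\in C^2((0,\infty))$ by $k_\pm(0+)=0$ and
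\[
 k_\pm'(r)=\beta'(r)\exp\Big(\mp\int_r^\infty|\kappa|\frac{\beta'}{\beta}\,ds\Big).
\]
By \eqref{kappa},
\begin{equation}\label{k}
 c\le k_\pm'\le C,\qquad k_+\le\beta\le k_-,\qquad
 \frac{k_\pm''}{k_\pm'}=\frac{\beta''}{\beta'}\pm|\kappa|\frac{\beta'}{\beta}.
\end{equation}
For a small constant $\eta>0$, our entropy is
\begin{equation}\label{K}
 K(r,q)=\min\{k_+(r)q,\,k_-(r)q\}+\eta\,r\log r-\gamma_1^{-1}\cH(r,q).
\end{equation}
Let $A=(A_1,A_2)=\nabla K$. On $\{q=0\}$ we take the limit from the side $q>0$.

\begin{Lemma}\label{lem:K}
If $\eta$ is small enough, then for all $z,z'\in(0,\infty)\times\R$,
\begin{equation}\label{twopoint}
 (A(z)-A(z'))\cdot(\Pi(z)-\Pi(z'))\ge c\,|V(z)-V(z')|^2 .
\end{equation}
Furthermore,
\begin{equation}\label{Kbounds}
\begin{gathered}
 -Cr|q|\le K-\eta r\log r\le Cr,\qquad|K-rA_1|\le Cr(1+|q|),\\
 |A_1|\le C(1+|q|+|\log r|),\qquad|A_2|\le Cr .
\end{gathered}
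\end{equation}
\end{Lemma}

\begin{proof}
The minimum in \eqref{K} is at most $\beta(r)q$, while
$\cH\ge\gamma_1\beta(r)q-rh(\gamma_1)$. This gives the upper bound on $K$. The
other bounds in \eqref{Kbounds} follow directly from \eqref{k}.

Since $\nabla\cH=(-\mu,w)$, the term $\cH$ contributes zero to
\eqref{twopoint}. We omit it, so that
\[
 A=\big(k'q+\eta(1+\log r),\ k\big),
\]
where $k=k_+$ for $q\ge0$ and $k=k_-$ for $q<0$. Join $\Pi(z')$ to $\Pi(z)$ by a
straight segment, traversed at constant speed in unit time. By
Lemma \ref{lem:Pi} its preimage is a Lipschitz path. Dots denote derivatives
along this path.

\emph{The jump.} The segment either lies in $\{\mu=0\}$, and then $k=k_+$
throughout, or meets this line at most once. At such a point $A_1$ is
continuous. If the path passes from $q<0$ to $q\ge0$, then $\dot\mu<0$ and $A_2$
jumps by $k_+-k_-\le0$. In the opposite direction both signs are reversed. So a
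jump contributes a non-negative amount to \eqref{twopoint}.

\emph{The absolutely continuous part.} Almost everywhere,
\[
 \dot w=u\beta'\dot r+\beta\dot u,\qquad
 \dot\mu=(h'-\beta'q)\dot u-u\beta''q\,\dot r-u\beta'\dot q .
\]
In $\dot A\cdot\dot\Pi$ the terms containing $\dot r\dot q$ cancel, and we are
left with
\begin{align*}
 \dot A\cdot\dot\Pi={}&u\Big[(k''\beta'-k'\beta'')q+\frac{\eta\beta'}r\Big]\dot r^2\\
 &+\big[k''\beta q+\eta a+k'(h'-\beta'q)\big]\dot r\dot u+k'\beta\,\dot q\dot u .
\end{align*}
Introduce
\[
 y=aq,\qquad\xi=\frac{\beta'\dot r}{\beta},\qquad\zeta=\frac{\dot u}{u},\qquad
 \lambda=\frac{\eta a^2}{\beta'k'},\qquad\nu=\max\{-\kappa y,0\}.
\]
At almost every point with $\dot u\ne0$ we have $\gamma_1<u<\gamma_2$. Near such
a point $y=h'(u)$, and therefore
\[
 \beta\dot q=rh''\dot u-\frac{ra'}{a}\,y\,\dot r .
\]
We insert this and \eqref{k}, and use $ra'/a=r\beta'/\beta-1$ and the
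definition of $\kappa$. The result is
\begin{equation}\label{quad}
 \dot A\cdot\dot\Pi=k'ru\Big[(|\kappa y|+\lambda)\,\xi^2
 +(2\nu+\lambda)\,\xi\zeta+uh''\zeta^2\Big].
\end{equation}
This formula also holds where $\dot u=0$.

Where $\zeta\ne0$, condition \eqref{C+} gives
$uh''-\nu=\min\{uh'',uh''+\kappa h'\}\ge c_0$. Choose $\eta$ so small that
$\lambda\le c_0$. Since $|\kappa y|\ge\nu$, the bracket in \eqref{quad} is at
least
\[
 \nu(\xi+\zeta)^2+c_0\zeta^2+\lambda(\xi^2+\xi\zeta)
 \ge\frac\lambda2\,\xi^2+\frac{c_0}2\,\zeta^2 .
\]
As $\lambda$ is bounded away from zero, we conclude that
\[
 \dot A\cdot\dot\Pi\ge c\Big(\frac{\dot r^2}r+r\dot u^2\Big)\ge c|\dot V|^2 .
\]
Now $\dot\Pi=\Pi(z)-\Pi(z')$ is constant. Integration along the path and the
Cauchy--Schwarz inequality prove \eqref{twopoint}.
\end{proof}

\subsection{The a priori estimate}

\begin{proof}[Proof of Proposition \ref{prop:key}]
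Let $P_\eps$ be defined as $P$, with $\rho^*_\eps=\min\{\rho^*,1/\eps\}$ in place
of $\rho^*$. Let $J_\eps$ be defined as $J$, with $\rho_\eps^u$ and $P_\eps$ in
place of $\rho^u$ and $P$. By Proposition \ref{prop:state},
$J_\eps(u)\to J(u)$ for each $u$. Hence
\begin{equation}\label{limsup}
 \limsup_{\eps\to0}\ \inf J_\eps\le\inf J .
\end{equation}

\textbf{Step 1: An approximate optimality system.}
Fix $\eps>0$. The distance $\int_Q|u-v|\,\omega^2$ makes $\cU$ a complete metric
space. By Lemma \ref{lem:stab} and Proposition \ref{prop:state}(2), $J_\eps$ is
continuous on it. Given $0<\delta\le\eps$, Theorem \ref{thm:ekeland} provides
$u_\eps\in\cU$ with
\begin{equation}\label{ekeland}
 J_\eps(u_\eps)\le\inf J_\eps+\delta,\qquad
 J_\eps(v)\ge J_\eps(u_\eps)-\delta\int_Q|v-u_\eps|\,\omega^2\quad(v\in\cU).
\end{equation}
Write $\rho$ for its state, and put
\[
 \tilde g=g+N(1-\Delta)^{-2}(\rho-\rho_\eps^*),\qquad
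 \Theta=1+N\sqrt{P_\eps(\rho)} .
\]
Then $|\tilde g|\le C_\eps$ and $\|\tilde g\|_{L^2(0,T;H^2)}\le C\Theta$. Let
$p$ be the bounded solution of
\[
 \partial_tp+D\cdot\nabla p+u_\eps\beta'(\rho)\Delta_\eps p+h(u_\eps)+\tilde g=0,
 \qquad p(T)=g_0,
\]
and set $q=-\Delta_\eps p$. We have $|p|+|q|\le C_\eps$. Testing the
linearization of \eqref{fpeeps} with $p$ shows that the derivative of $J_\eps$
at $u_\eps$ in the direction $v-u_\eps$ is
\[
 \int_Q\rho\,\big(h'(u_\eps)-a(\rho)q\big)(v-u_\eps).
\]
Hence \eqref{ekeland} implies, a.e. in $Q$ and for all
$v\in[\gamma_1,\gamma_2]$,
\[
 \big(h'(u_\eps)-a(\rho)q\big)(v-u_\eps)\ge-\delta\,\omega^2\rho^{-1}|v-u_\eps| .
\]
Take $v=U(a(\rho)q)$. The strong convexity of $h$ and \eqref{twosided} give
\begin{equation}\label{almost}
 |u_\eps-U(a(\rho)q)|\le C_\eps\delta\,\omega .
\end{equation}

Evaluate $w,\mu,\Pi,V,K,A$ at $z=(\rho,q)$. By \eqref{almost},
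\begin{align}
 \partial_t\rho+\dv(D\rho)&=\Delta_\eps(w+e_1),\label{sys1}\\
 \partial_tp+D\cdot\nabla p&=-F,\qquad F=\mu+\tilde g+e_2,\label{sys2}
\end{align}
where $e=(e_1,e_2)$ satisfies $|e|+|\Delta_\eps e|\le C_\eps\delta\omega$. None
of the constants $C_\eps$ depends on $\delta$. We fix $\delta$ so small that all
products $C_\eps\delta$ in this proof are at most $\eps$.

\textbf{Step 2: Bounds on the adjoint state.}
By \eqref{muq},
\[
 |F|\le C_\eps(|p|+R|p|)+|\tilde g|+\omega .
\]
Integrate \eqref{sys2} along the characteristics and iterate this inequality.
The remainder tends to zero because $p$ is bounded. The resulting series
converges in $L^\infty(0,T;L^2)$, because $R$ is a contraction on $L^2$ and the
data are square integrable. Thus $p\in L^\infty(0,T;L^2)$.

Applying $-\Delta_\eps$ to \eqref{sys2}, we find
\begin{equation}\label{sys3}
 \partial_tq+D\cdot\nabla q=\Delta_\eps F+[\Delta_\eps,D\cdot\nabla]p .
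\end{equation}
Let $E=\|p\|^2+(p,q)$. Then $E\ge\|p\|^2$ and $E(T)\le C$. From \eqref{sys2} and
\eqref{sys3},
\[
 E'=-2(F,p+q)+\big(p,[\Delta_\eps,D\cdot\nabla]p\big)+\big((\dv D)\,p,\,p+q\big).
\]
By \eqref{muq}, \eqref{comm} and Young's inequality,
\[
 E'\ge c\|q\|^2-CE-C\|\tilde g+e_2\|^2 .
\]
Gronwall's lemma, applied backwards from $T$, yields
\begin{equation}\label{pq}
 \|p\|_Q+\|q\|_Q\le C\Theta .
\end{equation}

\textbf{Step 3: The entropy estimate.}
Along almost every characteristic, $z$ is absolutely continuous. The chain rule
applies to $K(z)$, since the derivative of $q$ vanishes at almost all times at
which $q=0$. By \eqref{sys1} and \eqref{sys3},
\begin{equation}\label{entropy}
\begin{split}
 \frac d{dt}\int K\,dx={}&\int A\cdot\Delta_\eps\Pi\,dx
 +\int A_2\big(\Delta_\eps\tilde g+[\Delta_\eps,D\cdot\nabla]p\big)\,dx\\
 &+\int(K-\rho A_1)\dv D\,dx+\int A\cdot\Delta_\eps e\,dx .
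\end{split}
\end{equation}
All integrals converge, by \eqref{twosided} and \eqref{Kbounds}.

Let $R(\cdot)$ denote the kernel of $R$. By its symmetry and by
\eqref{twopoint},
\begin{align*}
 -\int A\cdot\Delta_\eps\Pi\,dx
 &=\frac1{2\eps}\iint R(x-x')\,(A(x)-A(x'))\cdot(\Pi(x)-\Pi(x'))\,dx\,dx'\\
 &\ge-c\,(V,\Delta_\eps V)=c\big(\|\nabla RV\|^2+\eps^{-1}\|V-RV\|^2\big).
\end{align*}
We have $\|\rho\|_Q\le C$. Hence \eqref{Kbounds}, \eqref{comm} and \eqref{pq}
bound the time integrals of the second and third terms of \eqref{entropy} by
$C\Theta$. The last term is at most
$C_\eps\delta\int(1+|\log\omega|)\,\omega\,dx\le1$.

It remains to bound the boundary values. By \eqref{Kbounds},
\[
 \int K(z(0))\,dx\le\eta\|\rho_0^\eps\|^2+C\le C .
\]
At time $T$ we have $|q|\le\|\Delta g_0\|_\infty$, and the bound on the first
moment gives $\int\rho\log\rho\,dx\ge-C$. So $\int K(z(T))\,dx\ge-C$.
Altogether,
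\begin{equation}\label{apriori}
 \|\nabla RV\|_Q^2+\eps^{-1}\|V-RV\|_Q^2\le C\Theta .
\end{equation}

\textbf{Step 4: The limit $\eps\to0$.}
We restore the index $\eps$ and pass to subsequences. For fixed $N$, the
numbers $\Theta_\eps$ are bounded. We may assume that $\rho_\eps\to\rho$ in
$\cC$ and weakly in $L^2(Q)$, and that $u_\eps\to u$ weak* in $L^\infty(Q)$.

Let $\theta_\tau$ be a standard mollifier in $x$ at scale $\tau$. By
\eqref{apriori},
\[
 \|\sqrt{\rho_\eps}(\cdot,\cdot+x')-\sqrt{\rho_\eps}\|_Q
 \le C\sqrt{\Theta_\eps}\,(|x'|+\sqrt\eps),
\]
and consequently
\[
 \|\rho_\eps-\theta_\tau*\rho_\eps\|_{L^1(Q)}\le C\sqrt{\Theta_\eps}\,(\tau+\sqrt\eps).
\]
For fixed $\tau$, the convergence in $\cC$ and Scheff\'e's lemma give
$\theta_\tau*\rho_\eps\to\theta_\tau*\rho$ in $L^1(Q)$. Therefore
$\rho_\eps\to\rho$ in $L^1(Q)$, and we may assume convergence a.e.

It follows that $u_\eps\beta(\rho_\eps)\to u\beta(\rho)$ weakly, so that
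$\rho=\rho^u$. Moreover,
\[
 h(u_\eps)\ge h(u)+h'(u)(u_\eps-u)+c(u_\eps-u)^2 .
\]
With \eqref{limsup} and \eqref{ekeland}, this gives
\[
 J(u)+c\limsup_{\eps\to0}\int_Q\rho\,(u_\eps-u)^2\le\inf J .
\]
Thus $u$ minimizes $J$. Since $\rho>0$ a.e., we may also assume that
$u_\eps\to u$ a.e. By \eqref{almost}, $V_\eps\to(\sqrt\rho,\sqrt\rho\,u)$ in
$L^2(Q)$. Since $\Theta_\eps\to1+N\sqrt{P(\rho)}$, estimate \eqref{apriori}
implies \eqref{keyest}.

By \eqref{pq} we may assume that $p_\eps\to p$ and $q_\eps\to-\Delta p$ weakly
in $L^2(Q)$. In particular $p\in L^2(0,T;H^2)$. The factors
$u_\eps\beta'(\rho_\eps)$, $a(\rho_\eps)$ and
$\bar u_\eps=U(a(\rho_\eps)q_\eps)$ converge boundedly a.e. We can therefore
pass to the limit in the weak form of the adjoint equation, and in
\[
 \big(h'(\bar u_\eps)-a(\rho_\eps)q_\eps\big)(v-\bar u_\eps)\ge0,
 \qquad v\in[\gamma_1,\gamma_2].
\]
This proves \eqref{adj}, with the modified $g$, and \eqref{feedback}. Finally,
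$F_\eps$ is bounded in $L^2(Q)$, and so $\partial_tp\in L^2(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}, existence and parts (1), (2)]
Existence is the case $N=0$ of Proposition \ref{prop:key}. Let $u^*$ be any
minimizer of $I$, and apply the proposition with $N=1$ and $\rho^*=\rho^{u^*}$.
The minimizer $u$ which it provides satisfies
\[
 I(u)+P(\rho^u)\le I(u^*)\le I(u).
\]
Hence $\rho^u=\rho^*$, and $u=u^*$ a.e. by Proposition \ref{prop:state}. The
penalization terms vanish, and (1) and (2) follow.
\end{proof}

\subsection{The optimally controlled SDE}

\begin{proof}[Proof of Theorem \ref{thm:reg}, part (3)]
Put $s=\sqrt\rho$ and $\Sigma=\sqrt{2u\,a(\rho)}$. Any solution of \eqref{sde}
with density in $L^2(Q)$ has density $\rho$, by uniqueness for \eqref{fpe}. So
we have to study the equation
\[
 dX=D(X)\,dt+\Sigma(t,X)\,dW
\]
in the class of solutions with density $\rho$. A weak solution exists by
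Proposition \ref{prop:state}. By Theorem \ref{thm:sde}(3), it suffices to prove
pathwise uniqueness in this class.

We have $s\Sigma=\Lambda(s,su)$, where
$\Lambda(s_1,s_2)=\sqrt{2s_1s_2\,a(s_1^2)}$. Since $ra'(r)=\beta'(r)-a(r)$ is
bounded, $\Lambda$ is Lipschitz on the cone $\gamma_1s_1\le s_2\le\gamma_2s_1$.
By part (1), $s$ and $s\Sigma$ belong to $L^2(0,T;H^1)$. Let $M$ be the
Hardy--Littlewood maximal function in $x$ of $|\nabla s|+|\nabla(s\Sigma)|$.
Then $M\in L^2(Q)$. For $(t,x)$ and $(t,x')$ outside a fixed null set, the
standard pointwise inequality for Sobolev functions (see \cite{CDL}) bounds the
increments of both $s$ and $s\Sigma$ by $C|x-x'|(M(x)+M(x'))$. Here and below we
omit the variable $t$. Now
\[
 s(x)\big(\Sigma(x)-\Sigma(x')\big)
 =(s\Sigma)(x)-(s\Sigma)(x')-\Sigma(x')\big(s(x)-s(x')\big),
\]
and $\Sigma$ is bounded. Using this identity and the one with $x$ and $x'$
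exchanged, we get
\[
 \max\{s(x),s(x')\}\,|\Sigma(x)-\Sigma(x')|\le C|x-x'|\big(M(x)+M(x')\big).
\]
Consequently, with $\Gamma=CM/s$,
\[
 |\Sigma(x)-\Sigma(x')|\le|x-x'|\big(\Gamma(x)+\Gamma(x')\big),\qquad
 \int_Q\Gamma^2\rho\,dx\,dt<\infty .
\]

Let $X,X'$ be two solutions with density $\rho$, driven by the same Brownian
motion and with the same initial value. They spend no time in the exceptional
set, and
\[
 B(t)=\int_0^t\Big[2\|\nabla D\|_\infty
 +d\big(\Gamma(t',X(t'))+\Gamma(t',X'(t'))\big)^2\Big]\,dt'
\]
has finite expectation. By It\^o's formula, $e^{-B(t)}|X(t)-X'(t)|^2$ is a
non-negative local supermartingale starting at zero. Hence $X=X'$.
\end{proof}

\section{Existence of an optimal controller: The sharp condition}\label{sec:exist}

We now drop \eqref{C+} and the smoothness of $g$ and $g_0$. Let
$\cS=\{\rho^u\colon u\in\cU\}\subset\cC$ be the set of attainable states. Since
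$\rho^u$ determines $u$, we may regard $I$ as a function on $\cS$.

\begin{Theorem}\label{thm:exist}
Let $\beta$ and $h$ satisfy parts (1) and (2) of Assumption \ref{ass}. The
following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{C} holds.
\item[(b)] For all data as in part (3) of Assumption \ref{ass}, the set $\cS$
 is compact in $\cC$ and $I$ is lower semicontinuous on it.
\item[(c)] For all such data and every continuous $\Psi\colon\cC\to\R$, the
 functional $I(u)+\Psi(\rho^u)$ attains its minimum on $\cU$.
\end{enumerate}
In particular, under Assumption \ref{ass} and \eqref{C}, problem \eqref{ocI} has
an optimal controller.
\end{Theorem}

\begin{proof}
Clearly (b) implies (c).

\textbf{(a) implies (b).}
The terms containing $g$ and $g_0$ are continuous on $\cC$, so we take
$g=g_0=0$. Assume first \eqref{C+}. Fix $\rho^*$ in the compact closure of
$\cS$, and note that $\rho^*\in L^2(Q)$. Let
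\[
 \ell=\inf\Big\{\liminf_{n\to\infty}I(u_n)\colon\rho^{u_n}\to\rho^*\text{ in }\cC\Big\}.
\]
We have to find $u\in\cU$ with $\rho^u=\rho^*$ and $I(u)\le\ell$.

Let $u_N$ be the minimizer from Proposition \ref{prop:key}, with state
$\rho_N$. By the continuity of $P$,
\[
 I(u_N)+NP(\rho_N)\le\ell .
\]
Hence $P(\rho_N)\to0$ as $N\to\infty$, and $\rho_N\to\rho^*$ in $\cC$ by
compactness. The definition of $\ell$ now gives $\liminf I(u_N)\ge\ell$, and
therefore $NP(\rho_N)\to0$. By \eqref{keyest}, it follows that
$N^{-1/2}\cF(u_N)\to0$. With $\tau=N^{-1/4}$ we obtain
\begin{align*}
 \|\rho_N-\theta_\tau*\rho_N\|_{L^1(Q)}&\le C\tau\sqrt{\cF(u_N)}\longrightarrow0,\\
 \|\theta_\tau*(\rho_N-\rho^*)\|_Q&\le C\tau^{-2}\sqrt{P(\rho_N)}
 =C\sqrt{NP(\rho_N)}\longrightarrow0 .
\end{align*}
So $\rho_N\to\rho^*$ locally in $L^1$, and in $L^1(Q)$ by the moment bound. Let
$u$ be a weak* limit point of $u_N$. As in Step 4 above, $\rho^*=\rho^u$, and
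the convexity of $h$ gives $I(u)\le\ell$.

Now assume only \eqref{C}. Choose $n>\gamma_1^{-1}\sup|\kappa|$. For every
$\delta>0$, the function $h(u)+\delta e^{nu}$ satisfies \eqref{C+}. Hence $\cS$
is compact, and $I$ is a uniform limit of lower semicontinuous functions on
$\cS$.

\textbf{(c) implies (a).}
Suppose that \eqref{C} fails at $(r,u)$. By continuity we may assume
$\gamma_1<u<\gamma_2$. By \eqref{L}, there is a ball $O$ around
$(r,u\beta(r))$ in which $L_{rr}<0$ and
$\gamma_1<w'/\beta(r')<\gamma_2$ for all $(r',w')\in O$.

Take $D=0$, $g=g_0=0$ and a probability density $\rho_0\in C_c^\infty$ with
$\rho_0(0)=r$. For the constant controller $u$, equation \eqref{fpe} is a
uniformly parabolic filtration equation. Its solution $\rho$ is continuous up
to $t=0$, see \cite[Chapter V]{LSU}. Put $w=u\beta(\rho)$, and choose
$0\ne\chi\in C_c^\infty(Q)$ such that $(\rho,w)\in O$ on the support of $\chi$.
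For small $\delta>0$ set
\[
 \phi_n=\delta n^{-2}\chi\cos(nx_1),\qquad
 \rho_n=\rho+\Delta\phi_n,\qquad w_n=w+\partial_t\phi_n .
\]
Then $\partial_t\rho_n=\Delta w_n$. For large $n$, the pair $(\rho_n,w_n)$ lies
in $O$ on the support of $\chi$. Hence $u_n=w_n/\beta(\rho_n)$ belongs to $\cU$,
and $\rho_n=\rho^{u_n}\to\rho$ in $\cC$. By the strict concavity of $L$ in its
first variable,
\[
 \lim_{n\to\infty}I(u_n)-I(u)=\int_Q\frac1{2\pi}\int_0^{2\pi}
 \big[L(\rho-\delta\chi\cos\vartheta,w)-L(\rho,w)\big]\,d\vartheta\,dx\,dt<0 .
\]

Let $\bar I$ be the lower semicontinuous envelope of $I$ on $\cS$. We have
shown that $\bar I(\rho)<I(u)$. The function
\[
 m(s)=\sup\{\bar I(\rho)-\bar I(\rho')\colon\rho'\in\cS,\ \dist(\rho',\rho)\le s\}
\]
is bounded and non-decreasing, with $m(0+)=0$. Define $\Psi(\rho)=0$ and
\[
 \Psi(\rho')=s+\frac1s\int_s^{2s}m(s')\,ds',\qquad s=\dist(\rho',\rho)>0 .
\]
Then $\Psi$ is continuous on $\cC$, and $I+\Psi>\bar I(\rho)$ at every point of
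$\cS$. On the other hand, the infimum of $I+\Psi$ is $\bar I(\rho)$. This
contradicts (c).
\end{proof}

\begin{Remark}
The counterexample uses the additional cost $\Psi$. We do not claim that a
failure of \eqref{C} always leads to non-existence with $\Psi=0$. We also do not
claim regularity of minimizers when \eqref{C} holds but \eqref{C+} does not.
\end{Remark}

\appendix
\section{Classical theorems used in the proofs}

\subsection{Monotone operators and the variational principle}

The first result is a special case of Lions' theorem, see
\cite[Chapter 2]{Lions} and \cite[Theorem 4.2.4]{LR}.

\begin{Theorem}\label{thm:lions}
Let $\mathbb V\subset\mathbb H\subset\mathbb V^*$ be a Gelfand triple of
separable Hilbert spaces. Let $\mathbb A(t)\colon\mathbb V\to\mathbb V^*$ be
measurable in $t$ and uniformly Lipschitz, with $\mathbb A(t)0=0$ and
\[
 \langle\mathbb A(t)y-\mathbb A(t)y',y-y'\rangle
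 \ge c\|y-y'\|_{\mathbb V}^2-C\|y-y'\|_{\mathbb H}^2 .
\]
For each $y_0\in\mathbb H$, the problem $dy/dt+\mathbb A(t)y=0$, $y(0)=y_0$, has
a unique solution in $L^2(0,T;\mathbb V)\cap C([0,T];\mathbb H)$.
\end{Theorem}

\begin{Theorem}[Ekeland \cite{Ekeland}]\label{thm:ekeland}
Let $J$ be lower semicontinuous and bounded below on a complete metric space.
For every $\delta>0$ there is a point $u$ with $J(u)\le\inf J+\delta$ and
$J(v)\ge J(u)-\delta\dist(u,v)$ for all $v$.
\end{Theorem}

\subsection{Diffusions with measurable coefficients}

\begin{Theorem}\label{thm:sde}
Let $D$ be a bounded Borel vector field, and let $\Sigma$ be a Borel function on
$Q$ with $0<c\le\Sigma\le C$. Consider the equation
$dX=D(X)\,dt+\Sigma(t,X)\,dW$.
\begin{enumerate}
\item If $\rho\in\cC$ solves
 $\partial_t\rho+\dv(D\rho)=\frac12\Delta(\Sigma^2\rho)$, then there is a weak
 solution with time marginals $\rho(t)$.
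\item Every weak solution satisfies $\E\int_0^T\mathbf 1_E(t,X(t))\,dt>0$ for
 every Borel set $E\subset Q$ of positive Lebesgue measure.
\item Suppose that a weak solution with time marginals $\rho(t)$ exists, and
 that pathwise uniqueness holds among the solutions with these marginals. Then
 there is a strong solution with these marginals.
\end{enumerate}
\end{Theorem}

Part (1) is the superposition principle \cite[Theorem 2.5]{Trevisan}. Part (2)
is a qualitative form of the Krylov--Safonov estimate. It follows from the
support theorem \cite[Section I.8]{Bass} and Krylov's estimate
\cite[Section 2.2]{Krylov}, applied in a small parabolic cylinder in which $E$
has density close to one. Part (3) is the restricted Yamada--Watanabe theorem,
see \cite{Grube,Kurtz}.

\begin{thebibliography}{99}
\small
\bibitem{AL} Y. Achdou and M. Lauri\`ere, \emph{Mean field type control with
congestion}, Appl. Math. Optim. 73 (2016).
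\bibitem{Anita} S.-L. Ani\c ta, \emph{Controlling a nonlinear Fokker--Planck
equation via inputs with nonlocal action}, arXiv:2207.10126.
\bibitem{BR} V. Barbu and M. R\"ockner, \emph{From nonlinear Fokker--Planck
equations to solutions of distribution dependent SDE}, Ann. Probab. 48 (2020).
\bibitem{Bass} R. F. Bass, \emph{Diffusions and elliptic operators}, Springer,
1998.
\bibitem{CJ} N. Champagnat and P.-E. Jabin, \emph{Strong solutions to
stochastic differential equations with rough coefficients}, Ann. Probab. 46
(2018).
\bibitem{CDR} R. Connelly, E. D. Demaine and G. Rote, \emph{Straightening
polygonal arcs and convexifying polygonal cycles}, Discrete Comput. Geom. 30
(2003).
\bibitem{CDL} G. Crippa and C. De Lellis, \emph{Estimates and regularity
results for the DiPerna--Lions flow}, J. Reine Angew. Math. 616 (2008).
\bibitem{Daudin} S. Daudin, \emph{Optimal control of diffusion processes with
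terminal constraint in law}, arXiv:2012.10707.
\bibitem{DK} L. Di Persio and P. Kuchling, \emph{Optimal control of
McKean--Vlasov equations with controlled stochasticity}, arXiv:2305.09379.
\bibitem{DPT} M. F. Djete, D. Possama\"i and X. Tan, \emph{McKean--Vlasov
optimal control: limit theory and equivalence between different formulations},
arXiv:2001.00925.
\bibitem{Ekeland} I. Ekeland, \emph{On the variational principle}, J. Math.
Anal. Appl. 47 (1974).
\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, \emph{Sobolev regularity for
first order mean field games}, Ann. Inst. H. Poincar\'e C 35 (2018).
\bibitem{Grube} S. Grube, \emph{Strong solutions to McKean--Vlasov SDEs with
coefficients of Nemytskii-type}, Electron. Commun. Probab. 28 (2023).
\bibitem{Krylov} N. V. Krylov, \emph{Controlled diffusion processes}, Springer,
1980.
\bibitem{Kurtz} T. G. Kurtz, \emph{Weak and strong solutions of general
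stochastic models}, Electron. Commun. Probab. 19 (2014).
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva,
\emph{Linear and quasilinear equations of parabolic type}, Amer. Math. Soc.,
1968.
\bibitem{LS} H. Lavenant and F. Santambrogio, \emph{Optimal density evolution
with congestion: $L^\infty$ bounds via flow interchange techniques and
applications to variational mean field games}, Comm. Partial Differential
Equations 43 (2018).
\bibitem{Lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des
probl\`emes aux limites non lin\'eaires}, Dunod, 1969.
\bibitem{LR} W. Liu and M. R\"ockner, \emph{Stochastic partial differential
equations: an introduction}, Springer, 2015.
\bibitem{MMS} D. Matthes, R. J. McCann and G. Savar\'e, \emph{A family of
nonlinear fourth order equations of gradient flow type}, Comm. Partial
Differential Equations 34 (2009).
\bibitem{MS} S. M\"uller and V. \v Sver\'ak, \emph{Convex integration for
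Lipschitz mappings and counterexamples to regularity}, Ann. of Math. 157
(2003).
\bibitem{SX} S. Schiffer and E. Xylander, \emph{A variational view on
constitutive laws in parabolic problems}, arXiv:2506.23910.
\bibitem{Trevisan} D. Trevisan, \emph{Well-posedness of multidimensional
diffusion processes with weakly differentiable coefficients}, Electron. J.
Probab. 21 (2016).
\end{thebibliography}

\end{document}
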